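# The Trade-off Between Models and Batch Size in Learning from Conflicting Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from conflicting data, each batch of $n$ examples comes from one of $N$ hidden domains with its own input distribution and target function. The learner must return a set of models that serves all domains. We determine how many models are needed to reach arbitrarily small error at a fixed batch size, with no assumption on the input distributions or on the separation between domains. For every fixed $n\ge2$, the answer is $\exp\Theta(N^{1/\lfloor n/2\rfloor})$, and this order is attained with polynomially many batches. Pairs suffice with $2^{N-1}$ models, which is exactly optimal for infinitely many $N$. Learning with $(1+o(1))N$ models has a sharp threshold at $n\sim\log_2N$, and exactly $N$ models suffice once $n\ge2\log_2(N+1)$. Earlier distribution-free guarantees required $n\ge N$. We also show that identifying the target functions requires $n=\Theta(\sqrt N)$, so they can be learned from exponentially smaller batches than are needed to identify them.

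## 1. Introduction

Data pooled from several sources may attach different labels to the same input. Zhang, Jiang and Chen (2021) model this with $N$ unobserved domains, one of which generates each batch. Their method, LEAF, keeps $K$ models and assigns each batch to the model that fits it best.

Their theory leaves both main parameters undetermined. They prove a necessary condition on $K$ and name its principled choice as an open direction. They also show that $n=1$ can fail, and their generalization bound vanishes only as $n\to\infty$, although several of their experiments succeed with $n=2$. What can be learned when batches stay small, and how many models does it take?

We show that each parameter can be traded for the other. Let $K^*(N,n)$ be the least number of models that allows arbitrarily small error for every class of finite VC dimension (graph dimension for general labels).

| Batch size $n$ | $K^*(N,n)$ |
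|---|---|
| $1$ | infinite |
| $2$ | at most $2^{N-1}$, with equality at Hadamard orders $N$ |
| fixed $n\ge2$ | $\exp\Theta(N^{1/\lfloor n/2\rfloor})$ |
| at most $\log_2N$ | more than $3N/2$ |
| $\log_2N+\omega(\sqrt{\log N})$ | $(1+o(1))N$ |
| at least $2\log_2(N+1)$ | exactly $N$ |

At these batch sizes, even unlimited data may have infinitely many explanations, with different target functions. Our learner serves all of them at once. This is possible because their domains have tensor powers in one $N$-dimensional space, and a small space can hold only a limited amount of conflict.

Our contributions are as follows:

- We prove that $K^*(N,n)$ is at most the $N$-th positive integer with at most $\lfloor n/2\rfloor$ ones in binary, together with the lower bounds in the table.
- For every fixed $n\ge2$, we attain the optimal order of $\log K$ with a number of batches polynomial in $N$, the inverse error and the dimension.
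- We show that the batch size needed to identify the targets is $\Theta(\sqrt N)$.

### 1.1 Related work

The closest learning results are those of Aliakbarpour et al. (2024) and Y. Alon et al. (2024). They show that empirical risk minimization can meta-learn from bounded batches when non-realizability has small certificates. For a set of $N$ models, certificates have size at most $N$, which gives $K=N$ at $n=N$. We know of no earlier distribution-free guarantee for $n<N$ with $K$ independent of the accuracy.

Vandermeulen and Scott (2019) show that identifying $N$ arbitrary mixture components takes groups of size $2N-1$. Smaller groups suffice under linear independence assumptions (Vandermeulen and Saitenmacher, 2022). Das et al. (2023) study list-decodable linear regression from batches under distributional assumptions. Deng and Qiao (2024) use conflict graphs when domain identities are observed.

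Logarithmic thresholds are known for sparse distributions on strings and for mixtures of subcubes (Kahle, 2008; Wigderson and Yehudayoff, 2012; Chen and Moitra, 2019). These correspond to a common input distribution and rest on uniqueness. Theorem 3.1 shows that uniqueness fails at logarithmic batch size when input distributions differ.

Our covering lemma builds on lower bounds for the Hilbert function of a subset of the cube (Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012; Golovnev et al., 2024). The binary counting function we use is the sharp bound of Golovnev et al. We extend it to infinite families with arbitrary weights and supports, replace cardinality by a covering number, and make it stable under error. Our lower bounds use classical orthogonal arrays (Rao, 1947; N. Alon et al., 1986).

## 2. Problem formulation and fit-and-cover framework

**Notation.** Throughout, $N\ge2$, $k=\lfloor n/2\rfloor$ and $\epsilon,\delta\in(0,1)$. We write $\mu(\phi)=\int\phi\,d\mu$. Unmarked norms and distances are Euclidean. We make the usual measurability assumptions of PAC learning.

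### 2.1 Problem formulation

Let $\mathcal C$ be a class of functions $\mathcal X\to\mathcal Y$, with $\mathcal Y$ arbitrary. The error set of a function $h$ is $E_h=\{(x,y):h(x)\ne y\}$. Let $d\ge1$ bound the VC dimension of $\{E_c:c\in\mathcal C\}$. This is the graph dimension of $\mathcal C$, and it equals the VC dimension for binary labels.

A *domain* is a pair $\langle P,c\rangle$ of an input distribution and a target $c\in\mathcal C$. We also denote it by the law $\mu$ of $(x,c(x))$ with $x\sim P$. Two domains *conflict* if no function has zero error on both.

An *instance* $D$ consists of $N$ domains $\mu_i$, with repetitions allowed, and positive weights $q_i$ summing to one. The learner receives $m$ independent batches with law
$$T_D=\sum_{i=1}^Nq_i\,\mu_i^{\otimes n}.$$
As in Zhang et al., the expected error of a model set $H$ is
$$er(H)=\sum_{i=1}^Nq_i\min_{h\in H}\mu_i(E_h).$$
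Models need not belong to $\mathcal C$. Upper bounds on $er$ carry over to any loss in $[0,1]$ that vanishes on correct predictions.

**Definition 2.1 (Model complexity).** $K^*(N,n)$ is the least $K$ with the following property. For every class with $d<\infty$ and all $\epsilon,\delta$, there are an $m$ and a learner that, on every instance, returns at most $K$ models with $er(H)\le\epsilon$ with probability at least $1-\delta$.

### 2.2 Overall framework

Both of our learners use $2k$ examples per batch. Each is specified by an integer $L$, a tolerance $\eta$, and a finite family $\mathfrak F$ of functions $\{0,1\}^L\to[-1,1]$ containing the constant $1$. A *test* is a function
$$\phi(z)=F\big(\mathbf 1_{E_{c_1}}(z),\dots,\mathbf 1_{E_{c_L}}(z)\big),\qquad F\in\mathfrak F,\quad c_1,\dots,c_L\in\mathcal C.$$
Two batch laws are *$\eta$-close* if they agree within $\eta$ on every product $\phi_1\otimes\dots\otimes\phi_{2k}$ of tests. Put
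$$\gamma=\frac{\epsilon}{2N},\qquad \zeta=\sqrt{\eta/\gamma}.$$

**Fit.** Choose an instance $\hat D$, with domains $\hat\mu_i$ and targets $\hat c_i$, whose batch law is $\eta/2$-close to the empirical one. This is a minimum-distance estimate in the style of Yatracos (1985).

**Cover.** Call a domain *plausible* if it has weight at least $\gamma$ in some instance whose batch law is $\eta$-close to $T_{\hat D}$. Return a model set that achieves error at most $\epsilon/2$ on every plausible domain.

If $T_{\hat D}$ is $\eta$-close to the true law, then $er(H)\le N\gamma+\epsilon/2=\epsilon$. The main task is to show that a small cover exists.

## 3. Theoretical analysis

We address three questions: (i) When do batches determine the targets? (ii) How many models are needed at a given batch size? (iii) How many batches are needed? The proofs are in Appendix A.

**Identifiability.** We say that *targets are identifiable* at $(N,n)$ if, whenever $T_D=T_{D'}$, no domain of $D'$ conflicts with every domain of $D$. For full-support distributions on a finite input space, this means that $D$ and $D'$ have the same set of targets.

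**Theorem 3.1 (Identifiability threshold).** *Targets are identifiable for every class if $(n+1)(n+2)\ge4N$. If $(n+1)(n+3)\le2N$, identifiability fails for a finite binary class, even with full-support input distributions.*

**Learnability.** Much smaller batches suffice for learning. Let $B_k(N)$ be the $N$-th positive integer with at most $k$ ones in its binary expansion. For example, $B_1(N)=2^{N-1}$.

**Theorem 3.2 (Sufficient number of models).** *For all $n\ge2$,*
$$K^*(N,n)\le B_{\lfloor n/2\rfloor}(N).$$
*The learner uses $(2/\epsilon)^{N^{O(N)}}(d+\log(1/\delta))$ batches.*

**Theorem 3.3 (Necessary number of models).** *The following hold already for binary labels and a known common input distribution.*

1. *$K^*(N,1)=\infty$.*
2. *$K^*(N,2)\ge2^{N-1}$ if a Hadamard matrix of order $N$ exists.*
3. *$\log_2K^*(N,n)\ge N^{1/k}/4$ for all $n\ge2$.*
4. *$K^*(N,n)>3N/2$ if $n\le\log_2N$.*

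**Corollary 3.4 (The trade-off).** *For all $n\ge2$,*
$$\tfrac14N^{1/k}\le\log_2K^*(N,n)\le kN^{1/k}+1.$$
*Moreover, $K^*(N,n)=(1+o(1))N$ if $n=\log_2N+\omega(\sqrt{\log N})$, and $K^*(N,n)=N$ if $n\ge2\lfloor\log_2(N+1)\rfloor$.*

*Remark.* Minimizing the LEAF objective does not give these guarantees. Let the target be zero and the inputs uniform on $[K]$, and let $H$ consist of the $K$ point indicators. If $n<K$, some model fits each batch perfectly, yet $er(H)=1/K$.

**Generalization error.** The sample bound of Theorem 3.2 is polynomial only for fixed $N$. A different cover removes this restriction.

**Theorem 3.5 (Polynomially many batches).** *For all $n\ge2$, there is a learner that uses*
$$m=(N/\epsilon)^{O(k)}\big(d+\log(1/\delta)\big)$$
*batches and achieves $er(H)\le\epsilon$ with probability at least $1-\delta$, where*
$$\log|H|=O\big(kN^{1/k}+k\log N\big).$$
*Each model is a plurality vote of $O(N)$ members of $\mathcal C$, and the constants are absolute. Conversely, for fixed $n$ and sufficiently large fixed $N$, there is a finite class on which any learner with this many models needs $\Omega(\epsilon^{-2k})$ batches as $\epsilon\to0$, even for $\delta=1/2$.*

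**Comparison with the LEAF bounds.** The generalization bound of Zhang et al. has an allocation term of order at least $n^{-1/2}$, however many batches are seen. Our error tends to zero at every fixed $n\ge2$. Their necessary condition on $K$ is the conflict rank, which is at most two for binary labels. Theorem 3.3 shows that the true requirement can be exponential in $N$.

## 4. Limitations and discussion

Small batches suffice for learning from conflicting data, at a price in models that is independent of the dimension and the accuracy. Several questions remain.

**Remaining gaps.** The batch size needed for exactly $N$ models is determined only up to a factor of about two. We do not know whether $B_k(N)$ models can be achieved with the sample size of Theorem 3.5.

**Computation and noise.** Our learners are improper, take $N$ as input, and are not claimed to be computationally efficient. The proofs use the assumption of Zhang et al. that labels are deterministic within each domain.

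## Appendix A. Proofs

### A.1 Technical lemmas and intermediate results

**Lemma A.1 (Fitting).** *With*
$$m=O\Big(\eta^{-2}\big(kLd\log(2kL/\eta)+k\log|\mathfrak F|+\log(1/\delta)\big)\Big)$$
*batches, with probability at least $1-\delta$, the instance $\hat D$ exists and $T_{\hat D}$ is $\eta$-close to $T_D$.*

*Proof.* By Sauer's lemma, products of tests have at most $(|\mathfrak F|(em/d)^{dL})^{2k}$ distinct restrictions to $m\ge d$ batches. They take values in $[-1,1]$. Massart's lemma and the Rademacher bound (Shalev-Shwartz and Ben-David, 2014, Chapter 26) bound their uniform deviation, with probability at least $1-\delta$, by
$$O\left(\sqrt{\frac{k\log|\mathfrak F|+kLd\log(em/d)+\log(2/\delta)}m}\right).$$
This is at most $\eta/2$ for the stated $m$. Then $D$ itself is an admissible fit, and the triangle inequality applies to any admissible fit. ∎

**Lemma A.2 (Common span).** *For each plausible $\mu$ there is $b\in\mathbb R^N$ such that, for all tests $\phi_1,\dots,\phi_k$,*
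$$\Big|\prod_{t=1}^k\mu(\phi_t)-\sum_{i=1}^Nb_i\prod_{t=1}^k\hat\mu_i(\phi_t)\Big|\le\zeta.$$

*Proof.* Let $D'$ witness plausibility, and let $f$ be a convex combination of functions $\pm\phi_1\otimes\dots\otimes\phi_k$. Then
$$\gamma\,\mu^{\otimes k}(f)^2\le T_{D'}(f\otimes f)\le T_{\hat D}(f\otimes f)+\eta\le\max_i\hat\mu_i^{\otimes k}(f)^2+\eta.$$
Taking square roots gives
$$\min_{\|b\|_1\le\gamma^{-1/2}}\Big(\mu^{\otimes k}(f)-\sum_ib_i\hat\mu_i^{\otimes k}(f)\Big)\le\zeta.$$
By the minimax theorem, any finite collection of tests is served by a single $b$ in this ball. The ball is compact, so one $b$ serves all tests. ∎

Given functions $c_1,\dots,c_M$, let $J(x,y)=\{i:c_i(x)=y\}$, and define the *cells* $Z_J=\{z:J(z)=J\}$ for $J\subseteq[M]$. The *disjointness graph* has the nonempty subsets of $[M]$ as vertices, with disjoint sets adjacent.

**Lemma A.3 (Models from independent sets).** *For each independent set $I$ of the disjointness graph, some function $h_I$ makes no error on $\bigcup_{J\in I}Z_J$.*

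*Proof.* For $y\ne y'$, the sets $J(x,y)$ and $J(x,y')$ are disjoint. So at most one label has $J(x,y)\in I$. Predict that label if it exists, and $c_1(x)$ otherwise. ∎

Let $g_k(M)$ count the integers in $[0,M)$ with at most $k$ binary ones, so that $g_k=0$ for $k<0$. For $k\ge1$, we have $g_k(M)\le N$ exactly when $M\le B_k(N)$. We include a proof of the following standard counting inequality.

**Lemma A.4.** *If $0\le b\le a$, then $g_k(a+b)\le g_k(a)+g_{k-1}(b)$.*

*Proof.* Separating even and odd integers gives
$$g_k(M)=g_k(\lceil M/2\rceil)+g_{k-1}(\lfloor M/2\rfloor).$$
This settles $a=b$, and $b=0$ is trivial. For $a>b\ge1$, induct on $a+b$, for all $k$ at once. Expand both terms by the identity, and apply the hypothesis to the two ceilings and to the two floors:
$$g_k(a)+g_{k-1}(b)\ge g_k(\lceil a/2\rceil+\lceil b/2\rceil)+g_{k-1}(\lfloor a/2\rfloor+\lfloor b/2\rfloor).$$
The right side is $g_k(a+b)$ unless $a$ and $b$ are both odd. In that case it is $g_k(s+1)+g_{k-1}(s-1)$, where $s=(a+b)/2$. Since $s$ has at most one more binary one than $s-1$, this is at least $g_k(s)+g_{k-1}(s)=g_k(a+b)$. ∎

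Fix a graph on a finite set $\Omega$ and a number $\alpha\in(0,1/4]$. A vector $u\in\mathbb R^\Omega$ is *pure* if its support is independent. An independent set $I$ *covers* $u$ if $|u(\omega)|\le\alpha$ for all $\omega\notin I$. For a family $U$ of pure vectors, let $\chi(U)$ be the least number of independent sets needed to cover all its members. This number is finite, monotone in $U$, and subadditive over unions.

**Lemma A.5 (Covering lemma).** *Let $a_r=4^r(r+1)!$ and $k\ge0$. Let $U$ be a family of pure unit vectors, and let $V\subseteq(\mathbb R^\Omega)^{\otimes k}$ be a subspace of dimension at most $r$. If*
$$\operatorname{dist}(u^{\otimes k},V)\le\alpha^{a_r}\quad\text{for all }u\in U,$$
*then $g_k(\chi(U))\le r$.*

*Proof.* Induct on $r$, for all $k$ at once. The empty family is trivial. A nonempty family forces $V\ne0$, which settles the cases $r=0$, $k=0$ and $\chi(U)=1$. Assume now that $r,k\ge1$ and $\chi(U)\ge2$.

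*Choosing a coordinate.* The coordinates at which some member of $U$ exceeds $\alpha$ in absolute value do not form an independent set. Choose two adjacent ones, $\omega$ and $\omega'$. The families $U_\omega=\{u\in U:u(\omega)\ne0\}$ and $U_{\omega'}$ are disjoint by purity. Name them so that $\chi(U_\omega)\le\chi(U_{\omega'})$.

*Splitting the subspace.* Let $\partial$ be the map that evaluates the first tensor factor at $\omega$. It has norm one, and $\partial u^{\otimes k}=u(\omega)u^{\otimes(k-1)}$. Put $\rho=\alpha^{a_{r-1}}$ and $s=\rho/4$. One of the $r+1$ intervals $(s^{2j+2},s^{2j}]$, $0\le j\le r$, contains no singular value of $\partial|_V$. Call it $(s^2\theta,\theta]$.

Decompose $V=V^-\oplus V^+$ orthogonally, with singular values at most $s^2\theta$ on $V^-$ and greater than $\theta$ on $V^+$. Since $\rho^2\le s$,
$$\alpha^{a_r}=\rho^{4r+4}\le s^{2r+2}\le s^2\theta.$$

*Splitting the family.* Let $U^+=\{u\in U:|u(\omega)|>s\theta\}$ and $U^-=U\setminus U^+$. Since $s\theta\le\alpha$, we have $\emptyset\ne U^+\subseteq U_\omega$. Also $\emptyset\ne U_{\omega'}\subseteq U^-$. Hence $\chi(U^+)\le\chi(U^-)$.

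For $u\in U$, write $u^{\otimes k}=v^-+v^++w$ with $v^\pm\in V^\pm$ and $w\perp V$. Then $\|v^-\|\le1$ and $\|w\|\le s^2\theta$, so
$$\|u(\omega)u^{\otimes(k-1)}-\partial v^+\|\le2s^2\theta.$$
If $u\in U^+$, dividing by $|u(\omega)|$ gives
$$\operatorname{dist}(u^{\otimes(k-1)},\partial V^+)\le2s\le\rho.$$
If $u\in U^-$, then $\theta\|v^+\|\le\|\partial v^+\|\le s\theta+2s^2\theta$, so
$$\operatorname{dist}(u^{\otimes k},V^-)\le s+3s^2\le\rho.$$

Both families are nonempty and $\rho<1$, so $V^-$ and $V^+$ are both nonzero. Each therefore has dimension at most $r-1$, and $\rho\le\alpha^{a_{\dim V^\pm}}$. The induction hypothesis and Lemma A.4 give
$$r\ge\dim V^-+\dim V^+\ge g_k(\chi(U^-))+g_{k-1}(\chi(U^+))\ge g_k(\chi(U)).\qquad∎$$

### A.2 Proof of Theorem 3.1

**Sufficiency.** Say that two pure vectors *clash* if an edge joins their supports. We prove the following claim by a splitting argument of Cayley–Bacharach type.

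*Claim.* Suppose $\sum_{u\in U}\lambda_uu^{\otimes n}=0$, where $U$ is a finite set of pure probability vectors and every $\lambda_u\ne0$. Suppose some $a\in U$ with $\lambda_a<0$ clashes with every $u$ that has $\lambda_u>0$. Then $|U|\ge1+(n+1)(n+2)/2$.

Summing all entries gives $\sum_u\lambda_u=0$, so some $u_0$ has a positive coefficient. This proves the case $n=0$. For $n\ge1$, choose adjacent $\omega,\omega'$ with $a(\omega)>0$ and $u_0(\omega')>0$.

Evaluating one tensor factor at $\omega'$ gives a nontrivial relation of order $n-1$ on $U'=\{u\in U:u(\omega')>0\}$. Any $n$ or fewer distinct probability vectors have linearly independent $(n-1)$-th tensor powers, because a product of $n-1$ linear forms can vanish on all but a chosen one. Hence $|U'|\ge n+1$.

Evaluating at $\omega$ gives a relation of order $n-1$ on $U''=\{u\in U:u(\omega)>0\}$. It contains $a$ and has the same signs, so $|U''|\ge1+n(n+1)/2$ by induction. Purity makes $U'$ and $U''$ disjoint, and the claim follows.

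Now suppose that $T_D=T_{D'}$ and that a domain of $D'$ conflicts with all domains of $D$. Form the cells of all $2N$ targets, and replace each domain by its vector of cell masses. These vectors are pure, since the domain with target $c_i$ charges only cells with $i\in J$. Conflicting domains give clashing vectors by Lemma A.3. In particular, the vector $a$ of the distinguished domain does not occur in $D$.

Subtract the two mixtures, merge equal vectors, and delete zero terms. The claim gives $2N\ge1+(n+1)(n+2)/2$, contrary to the hypothesis.

**Necessity.** Let $\mathcal X=\{1,3,\dots,2n+1\}$, and let $\mathcal C$ contain all binary functions. In $\mathbb R^{\mathcal X\times\{0,1\}}$, put
$$b(s)=\sum_{x\in\mathcal X}(s-x)^2\,\mathbf 1_{(x,0)},\qquad b(x,t)=b(x)+t\,\mathbf 1_{(x,1)}.$$
The tensor $b(s)^{\otimes n}$ has degree $2n$ in $s$, and $b(x,t)^{\otimes n}$ has degree $n$ in $t$. Their finite differences of orders $2n+1$ and $n+1$ vanish, so
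$$\sum_{s\text{ even}}\binom{2n+1}{s}b(s)^{\otimes n}=\sum_{x\in\mathcal X}\binom{2n+1}{x}\sum_{t=1}^{n+1}(-1)^{t+1}\binom{n+1}{t}b(x,t)^{\otimes n}.$$
Move the terms with even $t$ to the left. Each side now has positive coefficients and at most $(n+1)(n+3)/2\le N$ terms. Normalizing the vectors and the total mass gives two instances with the same batch law.

All input distributions have full support. For even $s$, the domain $b(s)$ has the zero target. The domain $b(x,t)$ has the indicator of $x$ as its target. So the zero target occurs on the left and not on the right. ∎

### A.3 Proof of Theorem 3.2

Since $B_k(N)=N$ for $k\ge N$, we may discard examples and assume $k\le N$. Take $L=N$, and let $\mathfrak F$ consist of the constant $1$ and the point indicators on $\{0,1\}^N$. Set
$$\alpha=\epsilon\,2^{-N-2},\qquad\zeta=2^{-4Nk}\alpha^{a_N},\qquad\eta=\gamma\zeta^2.$$
Lemma A.1 gives the stated number of batches. It remains to cover the plausible domains with $B_k(N)$ models.

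Form the cells of $\hat c_1,\dots,\hat c_N$, whose indicators are tests. Let $\hat p_i(J)=\hat\mu_i(Z_J)$ and $V=\operatorname{span}\{\hat p_i^{\otimes k}:i\in[N]\}$. For a plausible $\mu$, let $p(J)=\mu(Z_J)$.

We have $\hat p_i(J)=0$ unless $i\in J$. So if $J\cap J'=\emptyset$, a batch from $\hat D$ almost never has its first example in $Z_J$ and its second in $Z_{J'}$. Closeness gives $\gamma\,p(J)p(J')\le\eta$, and therefore
$$\min\{p(J),p(J')\}\le\zeta.$$
In particular, $p(\emptyset)\le\zeta$.

Obtain $p'$ from $p$ by setting all entries at most $\zeta$ to zero. Then $p'$ is pure for the disjointness graph, and $\|p-p'\|_1\le2^N\zeta\le1/2$. Hence $2^{-N-1}\le\|p'\|\le1$. Lemma A.2, summed over the $2^{Nk}$ entries, gives
$$\operatorname{dist}(p'^{\otimes k},V)\le(2^{Nk}+k2^N)\zeta\le2^{Nk+1}\zeta.$$
The unit vector $u=p'/\|p'\|$ thus satisfies $\operatorname{dist}(u^{\otimes k},V)\le2^{4Nk}\zeta=\alpha^{a_N}$.

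By Lemma A.5, at most $B_k(N)$ independent sets $I$ cover all these vectors $u$. Return the corresponding models $h_I$ of Lemma A.3. If $I$ covers $u$, then $p(J)\le\alpha$ for every $J\notin I$, and so $\mu(E_{h_I})\le2^N\alpha\le\epsilon/2$. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

An *orthogonal array of strength $s$* is a list of rows in $\{0,1\}^v$ whose restriction to any $s$ or fewer columns is uniform.

**Lemma A.6.** *Suppose such an array has at most $N$ rows. There is a finite binary class with the following property. For $p\in(0,1]$ and $\epsilon<p/(Nv)$, every learner with $K$ models and $m$ batches has, on some instance,*
$$\Pr[er(H)\le\epsilon]\le K2^{-v}+m\binom n{s+1}p^{s+1}.$$

*Proof.* Take all binary functions on $\{0\}\cup[v]$ that vanish at $0$. Give each input in $[v]$ mass $p/v$, and give the remaining mass to $0$. Draw $t\in\{0,1\}^v$ uniformly, and use the equally weighted targets $o\oplus t$, where $o$ runs over the rows.

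The second term bounds the probability that some batch has more than $s$ inputs in $[v]$. Conditional on any inputs for which this does not happen, the labels are independent of $t$. The output then matches the first target on all of $[v]$ with probability at most $K2^{-v}$. If no model matches it, then $er(H)\ge p/(Nv)$. Averaging over $t$ finishes the proof. ∎

*Proof of Theorem 3.3.* Taking $p=1$ and $\delta<2^{-v}$, an array of strength at least $n$ gives $K^*(N,n)\ge2^v$.

For part 1, use the rows $0^v$ and $1^v$ with $v$ arbitrary. For part 2, delete the constant column of a normalized Hadamard matrix. This gives strength two and $v=N-1$.

For part 3, duals of extended BCH codes give arrays of strength $2k+1$ with $2^j$ columns and $2^{jk+1}$ rows (see N. Alon et al., 1986). The case $j=0$ is trivial. The largest $j$ with $2^{jk+1}\le N$ gives $v\ge\frac12(N/2)^{1/k}\ge N^{1/k}/4$.

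For part 4, let $\ell=\lfloor\log_2N\rfloor\ge n$. Use uniform inputs on $[\ell+2]$ and equal weights. For $b\in\{0,1\}$, let the targets of $D_b$ be the $2^\ell$ strings of parity $b$ ending in $0$, together with $N-2^\ell$ fixed distinct strings ending in $1$. Every batch misses one of the first $\ell+1$ inputs, so $T_{D_0}=T_{D_1}$. If $\delta<1/2$, some output succeeds on both instances. For small $\epsilon$, it must contain all $N+2^\ell>3N/2$ targets. ∎

*Proof of Corollary 3.4.* For $v=\lceil kN^{1/k}\rceil$, we have $\binom vk\ge(v/k)^k\ge N$, so $B_k(N)<2^v$. With Theorems 3.2 and 3.3, this gives the displayed bounds.

Pairwise conflicting domains show that $K^*(N,n)\ge N$. The first integer with more than $k$ ones is $2^{k+1}-1$, so $B_k(N)=N$ when $k\ge\lfloor\log_2(N+1)\rfloor$.

Finally, let $n=\log_2N+\omega(\sqrt{\log N})$ and $v=\lceil\log_2N\rceil+1$. Then $k-v/2=\omega(\sqrt v)$. By Hoeffding's inequality, only $o(N)$ integers below $2^v$ have more than $k$ ones. Since $2^v\ge2N$, we get $B_k(N)=N+o(N)$. ∎

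### A.5 Proof of Theorem 3.5

We show that, under any distribution on plausible domains, one vote is accurate on a fraction that does not depend on $\epsilon$. We then combine such votes into a cover.

**Parameters.** Slabs $\{w\in\mathbb R^N:|\langle e,w\rangle|\le\rho\}$ have VC dimension $O(N)$. By the VC theorem, we can fix $L=O(N)$ so that every finitely supported distribution is approximated within $1/4$, on all slabs, by $L$ points of its support (with repetitions). Set
$$\sigma=\frac\epsilon{8N},\qquad\tau=\frac\sigma N,\qquad\rho=\frac{\tau^{2k}}{10N^{k+2}},\qquad\zeta=\frac{\rho\sigma}{5kLN},\qquad\eta=\gamma\zeta^2.$$
Let $G=\zeta\mathbb Z^N\cap[-1,1]^N$.

**Tests.** Identify $\{0,1\}^L$ with the subsets $\Lambda\subseteq[L]$. Fix $w,w_1,\dots,w_L\in G$. For $|\Lambda|\ge L/2$, let $\Pi_\Lambda$ be the orthogonal projection onto the eigenspaces of $\sum_{j\in\Lambda}w_jw_j^\top$ with eigenvalue at most $\rho^2$. The singular value decomposition gives coefficients with
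$$w=\Pi_\Lambda w+\sum_{j\in\Lambda}\theta_j(\Lambda)w_j,\qquad|\theta_j(\Lambda)|\le\sqrt N/\rho.\tag{1}$$
Put $\theta_j(\Lambda)=0$ for $j\notin\Lambda$. For $|\Lambda|<L/2$, put $\Pi_\Lambda=0$ and all $\theta_j(\Lambda)=0$.

Let $\mathfrak F$ consist of the following functions of $\Lambda$, over all choices of $w,w_1,\dots,w_L$:

- the constant $1$ and the indicator of $|\Lambda|\ge L/2$;
- the functions $\rho\,\theta_j(\Lambda)/\sqrt N$;
- the coordinates of $\Pi_\Lambda w/\sigma$, clipped to $[-1,1]$.

Then $\log|\mathfrak F|=O(N^2\log(1/\zeta))$ and $1/\eta=(N/\epsilon)^{O(k)}$. Lemma A.1 gives the stated number of batches.

**Coordinates for plausible domains.** We use a barycentric spanner (Awerbuch and Kleinberg, 2004). As $\phi$ ranges over tests, the vectors $\hat\mu(\phi)=(\hat\mu_i(\phi))_{i\le N}$ form a bounded set whose span has some dimension $r\le N$. Choose tests $\phi_1,\dots,\phi_r$ whose determinant in this span is at least half the supremum in absolute value. By Cramer's rule,
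$$\hat\mu(\phi)=\sum_tA_t(\phi)\,\hat\mu(\phi_t),$$
where each $A_t$ is linear on the span of the tests and $|A_t(\phi)|\le2$ for every test. For $r<t\le N$, put $\phi_t=1$ and $A_t=0$. Write $A=(A_1,\dots,A_N)$.

For plausible $\mu$, round $(\mu(\phi_t))_{t\le N}$ toward zero to a point $w(\mu)\in G$. Let $W$ be the finite set of these points. Apply Lemma A.2, with $k-1$ constant factors, to $\phi$ and to each $\phi_t$. Including the rounding error, this gives
$$|\mu(\phi)-\langle A(\phi),w(\mu)\rangle|\le(4N+1)\zeta\le5N\zeta\quad\text{for every test }\phi.\tag{2}$$
Let $V$ be the span of the $k$-th tensor powers of the $N$ vectors $(\hat\mu_i(\phi_t))_{t\le N}$. Lemma A.2, applied entrywise, gives
$$\operatorname{dist}(w^{\otimes k},V)\le(k+1)\zeta N^{k/2}\le\rho N^{k/2}\quad\text{for all }w\in W.\tag{3}$$

The *vote set* of $c_1,\dots,c_L\in\mathcal C$ is the set $S$ of examples on which at least half of them err. Its indicator is a test, and their plurality vote errs only inside $S$. Say that $S$ *fits* $w$ if $\langle A(\mathbf 1_S),w\rangle\le3N\sigma$. By (2), if $S$ fits $w(\mu)$, then the vote has error at most $4N\sigma=\epsilon/2$ on $\mu$.

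**Lemma A.7 (Fit or split).** *Let $\beta=1/(4N^2)$. For every distribution $\pi$ on $W$, either some vote set fits mass at least $1/2$, or some unit vector $e$ satisfies*
$$\pi\big(|\langle e,w\rangle|\le\rho\big)\ge\tfrac14\qquad\text{and}\qquad\pi\big(|\langle e,w\rangle|\ge\tau\big)\ge\beta.$$

*Proof.* Call a unit vector *flat* if it satisfies the first inequality. Call $w$ *exposed* if $|\langle e_w,w\rangle|>\sigma$ for some flat vector $e_w$, which we fix. Assume that the second alternative fails.

Suppose exposed points have mass greater than $1/2$. Draw $N+1$ points independently from $\pi$ conditioned on being exposed. For each ordered pair $w,w'$ of different draws, $|\langle e_w,w'\rangle|\ge\tau$ has probability less than $2\beta$. Since $2\beta N(N+1)\le1$, there is an outcome in which none of these events occurs. The matrix $(\langle e_w,w'\rangle)$ is then strictly diagonally dominant, because $\sigma=N\tau$. It has order $N+1$ and rank at most $N$, a contradiction.

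So unexposed points have mass at least $1/2$. We show that one vote set fits them all. Choose $w_1,\dots,w_L\in W$ approximating $\pi$ within $1/4$ on slabs. Choose plausible domains $\mu_j$, with targets $c_j$, such that $w(\mu_j)=w_j$. Let $S$ be their vote set, and let $\Lambda(z)=\{j:z\in E_{c_j}\}$.

If $|\Lambda|\ge L/2$, every unit vector $e$ in the range of $\Pi_\Lambda$ has $|\langle e,w_j\rangle|\le\rho$ for all $j\in\Lambda$. Such an $e$ is flat. Hence an unexposed $w$ satisfies $\|\Pi_\Lambda w\|\le\sigma$ for every $\Lambda$.

For this $w$, put $R(z)=\Pi_{\Lambda(z)}w$ and $\Theta_j(z)=\theta_j(\Lambda(z))$. By (1),
$$\mathbf 1_S(z)\,w=R(z)+\sum_j\Theta_j(z)\,w_j\quad\text{for all }z.$$
Apply $A_t$ to the $t$-th coordinate and sum over $t$:
$$\langle A(\mathbf 1_S),w\rangle=\sum_{t=1}^NA_t(R_t)+\sum_{j=1}^L\langle A(\Theta_j),w_j\rangle.$$
Each $R_t/\sigma$ is a test, since no clipping occurs. The first sum is therefore at most $2N\sigma$. Each $\rho\Theta_j/\sqrt N$ is a test that vanishes outside $E_{c_j}$, so its $\mu_j$-integral is zero. By (2), the second sum is at most $5LN^{3/2}\zeta/\rho\le N\sigma$. Thus $S$ fits $w$. ∎

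**Lemma A.8 (One vote fits a fixed fraction).** *Let $v=\lceil k(2N)^{1/k}\rceil$ and $\kappa=4^{-v}\beta^k/2$. For every distribution $\pi$ on $W$, some vote set fits mass at least $\kappa$.*

*Proof.* Suppose not. We build a tree of subsets of $W$, indexed by binary strings, with root $W$. A node with $i$ zeros and $j$ ones will have mass at least $4^{-i}\beta^j$.

At each node of length less than $v$ with fewer than $k$ ones, apply Lemma A.7 to $\pi$ conditioned on that node. The node has mass at least $2\kappa$, so the first alternative is excluded and we obtain a unit vector $e$. Child $0$ keeps the points with $|\langle e,w\rangle|\le\rho$. Child $1$ keeps those with $|\langle e,w\rangle|\ge\tau$.

There are $\binom vk\ge2N$ leaves with $k$ ones. List $2N$ of them in lexicographic order. For leaf $a$, choose a point $w_a$ in it, and let $\mathbf e_a$ be the tensor product of the $k$ unit vectors at which its path takes child $1$. The matrix $M_{ab}=\langle\mathbf e_a,w_b^{\otimes k}\rangle$ satisfies
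$$|M_{aa}|\ge\tau^k,\qquad|M_{ab}|\le N^{k/2},\qquad|M_{ab}|\le\rho N^{k/2}\ \text{ for }b<a.$$
The last bound holds because, where the two paths separate, $a$ takes child $1$ and $b$ takes child $0$.

Let $M'$ be $M$ with the entries below the diagonal set to zero. By (3), $M'$ is entrywise within $2\rho N^{k/2}$ of a matrix of rank at most $N$. So its $N$ smallest singular values are at most $4\rho N^{1+k/2}$, and the others are at most $2N^{1+k/2}$. Therefore
$$\tau^{2Nk}\le|\det M'|\le(8\rho N^{k+2})^N=(0.8\,\tau^{2k})^N,$$
a contradiction. ∎

**Completing the cover.** The set $W$ is finite. By Lemma A.8 and the minimax theorem, some finitely supported distribution on vote sets fits each $w\in W$ with probability at least $\kappa$. For fixed $w$, fitting is a halfspace condition on $A(\mathbf 1_S)\in\mathbb R^N$.

The $\epsilon$-net theorem (Haussler and Welzl, 1987) states that, in a range space of VC dimension $\Delta$, some $O((\Delta/\kappa)\log(\Delta/\kappa))$ points meet every range of measure at least $\kappa$. Here $\Delta\le N+1$. Hence $O((N/\kappa)\log(N/\kappa))$ vote sets fit all of $W$. Their plurality votes cover all plausible domains, and
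$$\log|H|=O(v+k\log N)=O(kN^{1/k}+k\log N).$$

**The lower bound on $m$.** Use an array of strength $2k-1$ from Section A.4. Its number of columns $v$ can be arbitrary if $k=1$, and is at least $N^{1/(k-1)}/4$ if $k\ge2$. For fixed $k$ and large $N$, the number of models above is therefore at most $2^{v-2}$. For small $\epsilon$, apply Lemma A.6 with $p=2Nv\epsilon$. Success probability $1/2$ then requires
$$m\ge\tfrac14(2nNv\epsilon)^{-2k}.\qquad∎$$
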